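# Black-box demixing: Recovering randomly rotated signals from their mixture using only denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained networks remove Gaussian noise well, but their behaviour on other inputs is rarely guaranteed. We show that this one ability suffices for demixing. A fixed number of signals, of even dimensions, are independently rotated at random and then mixed linearly. The $i$th signal has a denoiser with squared error about $d_i\sigma^2$ at noise level $\sigma$. The denoisers may be arbitrary measurable maps.

After a suitable rescaling of the sources, a polynomial-time algorithm recovers every signal whenever the mixture would identify signals from known subspaces of dimensions $(1+\varepsilon)d_i$, plus a logarithmic term. The degree of the polynomial depends on $\varepsilon$ and on the number of signals. In particular, the threshold of McCoy & Tropp (2013) is attained, within a factor $1+\varepsilon$, without convexity. For Gaussian mixing, $L^2$-accurate diffusion models attain the sample complexity of Berk (2020) for Lipschitz signals, up to an additive logarithmic term. We also prove that no single black-box algorithm does the same for all subgaussian mixing matrices.

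## 1 Introduction

Generative networks are now a common model for the sources in a separation problem [1, 2]. Berk [1], extending Bora *et al.* [3], studied the mixture
$$b=Ax^*+\sqrt m\,y^*+\eta,\qquad A\in\mathbb R^{m\times n}.\tag{1}$$
Here $x^*=G(u^*)$ and $y^*=H(v^*)$, where $G$ and $H$ are Lipschitz maps on balls $B^k(r)$ and $B^{k'}(r')$. He showed that on the order of $k\log(L_Gr/\delta)+k'\log(L_Hr'/\delta)$ subgaussian rows suffice for approximate recovery. His estimator is a near-global minimizer of a non-convex objective, and he left a convergence guarantee for trained networks open.

The convex theory is much more complete [4, 5, 6]. McCoy and Tropp [5] proved that convex programming separates randomly rotated signals when the number of measurements exceeds the sum of their statistical dimensions, and fails below it. We ask whether an efficient algorithm with a sharp threshold exists when the structure is learned and non-convex.

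Existing guarantees need more than training provides. They assume random weights [7] or a projection oracle valid on every input [8]. For one source, denoising risk was proposed as the recovery threshold in [9, 10]. The underlying state evolution is proved for Lipschitz denoisers [11, 12, 13] and for certain discontinuous coordinatewise ones [14]. Posterior sampling from accurate diffusion scores is cryptographically hard in general [15]. Positive results cover, for example, locally log-concave priors with a warm start [16] and sparse priors [17].

We work with the general model
$$b=\sum_{i=1}^sB_iU_ix_i+\eta,\qquad B_i\in\mathbb R^{m\times n_i},\tag{2}$$
where the $B_i$ are arbitrary and the $U_i$ are known, independent Haar orthogonal matrices. It contains the model of [5], and it contains (1) when $A$ and $\eta$ are Gaussian.

Our main result, Theorem 2, reduces demixing to separate denoising of the sources in polynomial time. Its threshold is that of known subspaces:
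$$\sum_{i\in\mathcal I}d_i<\operatorname{rank}\,[B_i]_{i\in\mathcal I}\quad\text{for every nonempty set }\mathcal I\text{ of sources},$$
up to a factor $1+\varepsilon$ and a logarithmic term (Corollary 3). We assume that $s$ is fixed, that the $n_i$ are even, and that the signals, denoisers and noise do not depend on the rotations. Corollary 5 specializes the result to Lipschitz generators. Proposition 6 shows that it cannot extend to the whole subgaussian class of [1].

The basic iteration is orthogonal, or vector, approximate message passing [18, 19]. Its analysis here needs two additional ideas.

First, a denoiser can be trusted only on inputs very close to Gaussian. Theorem 9 transfers any sufficiently likely event from Gaussian inputs to the actual iterates, without continuity assumptions.

Second, near the threshold our bound on the distance from Gaussianity grows geometrically with the iteration count. We therefore factor a small independent rotation out of each $U_i$ and use it to renew the randomness after a bounded number of steps. No measurements are set aside. This matters in (1), where the denoiser for $y^*$ reads all $m$ coordinates.

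**Motivation.** Autoencoders and diffusion models are naturally used as denoisers, and their denoising error can be estimated on held-out data. Our hypothesis concerns only that error. Networks trained separately on each source can thus be combined without retraining.

## 2 Background

Throughout, $g$ is a standard Gaussian vector and $\|\cdot\|$ is the Euclidean or operator norm. Running times count real arithmetic operations, Gaussian samples and denoiser calls.

**Definition (Denoiser).** A measurable, possibly randomized map $D$ is a *$(d,\delta)$-denoiser* for $x\in\mathbb R^n$ if, for each $\sigma>0$,
$$\mathbb P\{\|D(x+\sigma g,\sigma)-x\|^2\le d\sigma^2+\delta^2\}\ge1/n.$$

By Markov's inequality, mean squared error at most $d\sigma^2+\delta^2$ gives a $(d+2,2\delta)$-denoiser when $n\ge\max(d,2)$. Projection onto a $d$-dimensional subspace containing $x$ is a $(d,0)$-denoiser. Projection onto a closed convex set containing $x$ has mean squared error at most $d\sigma^2$, where $d$ is the statistical dimension of the tangent cone at $x$.

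**Definition (Leverage).** Let $B=[B_1\cdots B_s]$ and $P=B^\dagger B$. The *leverage* of source $i$ is $m_i=\operatorname{tr}P_{ii}$, the trace of the $i$th diagonal block. Thus $\sum_im_i=\operatorname{rank}B$.

In model (2), put $n=\sum_in_i$. A *$k$-array* is a tuple $X=(X_i)$ with $X_i\in\mathbb R^{n_i\times k}$, and
$$|X|=\max_i\|X_i\|/\sqrt{n_i}.$$
Products with arrays are taken blockwise. The letters $\Gamma,\Gamma',\dots$ denote independent standard Gaussian arrays.

**Definition (Random complex structure).** For even $n_i$, let $J_i$ be a Haar conjugate of a fixed orthogonal antisymmetric $n_i\times n_i$ matrix. With independent blocks, we call $J=\bigoplus_iJ_i$ a *random complex structure*. It satisfies $J^T=-J$ and $J^2=-I$.

We use Gaussian concentration, norm bounds for Gaussian matrices, and the inequalities of Hanson–Wright and Dudley, as in [20]. We also use two elementary facts.

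**(G1)** For every Borel set $\mathcal S$ and fixed $\zeta$, Cauchy–Schwarz gives
$$\mathbb P\{g+\zeta\in\mathcal S\}\le e^{\|\zeta\|^2/2}\,\mathbb P\{g\in\mathcal S\}^{1/2}.$$

**(G2)** Let $X,Y,Z$ have at most two columns each. Suppose $[X\ Z]$ has iid centred Gaussian rows, and the rows of $Z$ have covariance at most $2I$. Let $Y$ be a function of $X$ and of randomness independent of $(X,Z)$. For $\ell\ge1$, each of the following holds with probability at least $1-e^{-\ell}$.

- If $Z$ is independent of $X$, then $\|Z^TY\|\le C\sqrt\ell\,\|Y\|$.
- If the rows of $X$ have covariance at least $a^2I$, then $\|Z^TY\|\le2a^{-1}\|X^TY\|+C\sqrt\ell\,\|Y\|$.

The first follows by conditioning on $Y$, and the second by regressing $Z$ on $X$.

## 3 Demixing with denoisers

The first lemma makes a denoiser reliable and removes its need to know the noise level exactly. It also makes the error nearly orthogonal to the input noise. The last property is the divergence-free condition of [18]. We test it with injected noise, as in [21, 22].

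**Lemma 1.** Fix $\varepsilon\in(0,\frac12)$ and put $\alpha=\varepsilon/100$. There are $c,C>0$, depending only on $\varepsilon$, with the following property. Let $D$ be a $(d,\delta)$-denoiser for $x\in\mathbb R^n$. Let $\sigma>0$, $0<\pi\le1-\varepsilon/2$ and $E_*^2=\sigma^2n\pi/(1-\pi)$, and suppose
$$d\le(1-\varepsilon/2)\pi n,\qquad\delta\le cE_*,\qquad1\le\log n\le\ell\le c\pi n.$$
Let $w=x+\sigma'g$, where $\sigma'\in[\alpha\sigma,\sigma]$ is unknown. An algorithm making at most $e^{C\ell}$ calls to $D$, all at one noise level, returns $u$ such that
$$\|u-x\|\le(1-\varepsilon/8)E_*,\qquad|\langle g,u-x\rangle|\le C\sqrt\ell\,E_*$$
with probability at least $1-e^{-\ell}$.

Combining this lemma with the results of §4 gives the main theorem.

**Theorem 2 (Black-box demixing).** Fix $s\ge1$ and $\varepsilon\in(0,\frac12)$. There are $C=C(s,\varepsilon)$ and a randomized algorithm with the following property. In model (2), let the $n_i$ be even, and let $B$, $x$, $\eta$ and the denoisers $D_i$ be fixed. Let $\|x\|\le R$, $\delta>0$, $p\in(0,\frac12)$ and $\kappa=\log(3+R/\delta)$. Suppose that, for every $i$:

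1. $D_i$ is a $(d_i,\delta\sqrt{n_i})$-denoiser for $x_i$;
2. $\|(B^\dagger\eta)_i\|\le\delta\sqrt{m_i}$;
3. $d_i\le(1-\varepsilon)m_i$ and $m_i\ge C\log(n\kappa/p)$.

Given $(b,B,U,R,\delta,p)$, the algorithm makes at most $(n\kappa/p)^C$ denoiser calls and runs in time polynomial in $m$ and $n\kappa/p$. With probability at least $1-p$ over the rotations and its own randomness,
$$\|\hat x_i-x_i\|\le C\delta\sqrt{n_i}\qquad\text{for all }i.$$
Assumption 1 is needed only at $C(\kappa+\log n)$ noise levels, determined by $s,\varepsilon,R,\delta$ and the $n_i,m_i$.

Replacing $(B_i,x_i)$ by $(w_iB_i,x_i/w_i)$ leaves $b$ and $d_i$ unchanged but redistributes the leverages. This scaling goes back to Barthe [23], and it yields the sharp threshold.

**Corollary 3 (Threshold).** Suppose $d_i>0$ and
$$\sum_{i\in\mathcal I}d_i\le(1-2\varepsilon)\operatorname{rank}\,[B_i]_{i\in\mathcal I}\qquad\text{for all }\mathcal I.$$
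Then there are positive weights, depending only on $B$, $\varepsilon$ and the $d_i$, for which $d_i\le(1-\varepsilon)m_i$ for all $i$. If also $d_i\ge C\log(n\kappa/p)$, assumption 3 of Theorem 2 holds for the rescaled model.

Conversely, suppose integers $d_i\le n_i$ satisfy $\sum_{i\in\mathcal I}d_i>\operatorname{rank}\,[B_i]_{i\in\mathcal I}$ for some $\mathcal I$. Then signals in known subspaces of dimensions $d_i$ are not identifiable, for any rotations.

In the two motivating models, the weights are easy to compute.

**Corollary 4.** Let $s$ fixed signals of norm at most $R$ have $(d_i,\delta)$-denoisers, with
$$\sum_id_i\le(1-\varepsilon)m,\qquad m\ge C\log((m+n)\kappa/p).$$
Suppose one of the following holds.

- **(a)** $b=A(\sum_iU_ix_i+\eta)$, where $A\in\mathbb R^{m\times n}$ is fixed of rank $m$, $n$ is even, and $\eta$ is fixed with $\|A^\dagger A\eta\|\le\delta\sqrt{m/n}$.
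- **(b)** $s=2$ and $b$ follows (1), where $m$ is even, $A$ is standard Gaussian, and $\eta\sim\mathcal N(0,\nu^2I)$ is independent of $A$, with $\nu\le\delta$.

Then, given the $d_i$, every signal is recovered within Euclidean distance $C\delta$, with probability at least $1-p$, in time $((m+n)\kappa/p)^C$. Here $C=C(s,\varepsilon)$.

**Corollary 5 (Lipschitz demixing).** Take $m,A,\eta$ as in (b). Let $(u^*,v^*)$ have any distribution on $B^k(r)\times B^{k'}(r')$, independent of $(A,\eta)$. Let $x^*=G(u^*)$ and $y^*=H(v^*)$ have norm at most $R$, where $G$ is $L_G$-Lipschitz and $H$ is $L_H$-Lipschitz. Suppose a trained denoiser satisfies
$$\mathbb E\big\|D(x^*+\sigma g,\sigma)-\mathbb E[x^*\mid x^*+\sigma g]\big\|^2\le\sigma^2\qquad(\sigma>0),$$
and likewise for $y^*$. If
$$m\ge C\Big(k\log\big(2+\tfrac{L_Gr}\delta\big)+k'\log\big(2+\tfrac{L_Hr'}\delta\big)+\tfrac1p\log\big(m+n+\tfrac R\delta\big)\Big),$$
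then both signals are recovered within $C\delta$, with probability at least $1-p$, in time $((m+n)\kappa/p)^C$. Here $C$ is absolute.

By Tweedie's formula, the hypothesis says that the learned score has $L^2$ error at most $1/\sigma$.

The estimator of [1] works for all matrices with independent isotropic $K$-subgaussian rows, without knowing their law. That generality is impossible for black-box algorithms, even when $y^*=0$.

**Proposition 6 (Subgaussian mixing).** Let $C\le d\le m$ and let $n\ge Cm^5$ be even. Consider any randomized algorithm that receives $(A,Ax)$ and makes at most $e^{cd}$ denoiser calls. There are a unit vector $x$, a $(d,0)$-denoiser for $x$, and a law of $A$ with independent centred isotropic $2$-subgaussian rows, for which its error exceeds $1/2$ with probability at least $1/2$. Here $c$ and $C$ are absolute.

The proofs for this section are in Appendix A.

## 4 Iterating a random complex structure

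In this section and in Appendix B, constants depend only on $s$. The first lemma is a form of the usual conditioning argument; compare [13, 24].

**Lemma 7.** Let $\omega$ be independent of $J$. Suppose each $J_i$ is applied to $N\le n_i/4$ vectors, each chosen using $\omega$ and the earlier answers. On an enlarged probability space, there are a standard Gaussian $N$-array $W$, independent of $\omega$, and matrices $\mathsf U_i\in\mathbb R^{n_i\times N}$ with orthonormal columns, such that the following holds. For $K^2\ge N$, with probability at least $1-e^{-K^2}$, every query $y$ to $J_i$ satisfies
$$\|\sqrt{n_i}\,J_iy-W_i\mathsf U_i^Ty\|\le\|W_i^Ty\|+CK\|y\|.$$
Moreover, $J_iy$ and $\mathsf U_i^Ty$ are determined by $W$ and the queries made up to that time.

The coefficients $\mathsf U_i^Ty$ depend on $W$. The next lemma controls all possible choices at once. It extends an argument of Schechtman [25] from unit vectors to frames.

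**Lemma 8.** Let $\mathcal A$ be a set of $k$-arrays of Gaussian measure at least $1/2$, where $k\le3\le N\le K^2$. Let $W$ be a standard Gaussian $N$-array. With probability at least $1-e^{-K^2}$, the array $(W_iO_i)$ is within Frobenius distance $CK$ of $\mathcal A$ for all $O_i\in\mathbb R^{N\times k}$ with orthonormal columns.

**Theorem 9 (Transfer from Gaussian inputs).** There is $C_0=C_0(s)$ with the following property. Let $k\le2$, $0<\alpha\le\frac12$, $0<\rho\le1-\alpha$ and $\Lambda\ge1$. Suppose $T+\log n\le\ell\le\min_in_i/C_0$, and
$$\ell_1\ge C_0\ell/\alpha^2,\qquad\ell_{t+1}\ge\max\{1,\,C_0\Lambda^2\rho^2/\alpha^2\}\,\ell_t.$$
Let $\omega$ be independent of $J$, and let $Y_0$ be a function of $\omega$. Let $F_t(\omega,\cdot)$ be measurable maps on $k$-arrays, each allowed fresh randomness, and let $\mathcal E_t$ be measurable sets.

Call $X=\Gamma Q+\alpha\Gamma'$ a *test input* if the $Q_i\in\mathbb R^{k\times k}$ are fixed, $\|Q_i\|\le1-\alpha$, and $\Gamma,\Gamma'$ are independent of $\omega$. Assume that, for every $t\le T$ and every test input, $Y=F_t(\omega,X)$ satisfies
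$$|Y|\le\rho,\qquad(\omega,X,Y)\in\mathcal E_t,\qquad\|\Gamma_i^TY_i\|\le\Lambda\rho\sqrt{\ell_tn_i}\ \ \text{for all }i\tag{3}$$
with probability at least $1-e^{-\ell_t}$, averaged also over $\omega$. Then the iteration
$$X_t=JY_{t-1}+\alpha\Gamma_t,\qquad Y_t=F_t(\omega,X_t)$$
satisfies $|Y_t|\le\rho$ and $(\omega,X_t,Y_t)\in\mathcal E_t$ for all $t\le T$, except with probability $e^{-\ell}+\mathbb P\{|Y_0|>\rho\}$.

We apply this theorem twice. The inner iteration has $\rho$ close to $1$ and bounded length. The outer iteration has logarithmic length and $\rho$ so small that $\ell_t$ stays constant.

## 5 Conclusion

Under random rotations, arbitrary denoisers have essentially the same demixing threshold as known subspaces, and that threshold is attained in polynomial time. This gives a convergence guarantee for generative demixing with trained networks under Gaussian mixing.

The algorithm is not the latent-space descent used in [1], whose analysis we leave open. Our polynomial has large degree, and we make no claim of practical speed. It would be interesting to treat a growing number of sources, fast structured rotations, or a specific known law such as Rademacher mixing, which Proposition 6 does not exclude.

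## A Proofs for §3

### A.1 Proof of Lemma 1

Put $a=\alpha\sigma$, $\sigma_1^2=(1+2\alpha^2)\sigma^2$ and $E=(1-\varepsilon/6)E_*$. Draw $g'$ and set $w_+=w+ag'$. For each $j\in\{0,\dots,n\}$, form $e^{C\ell}$ queries
$$\tilde w=w_++\sigma\sqrt{\alpha^2+j/n}\;g'',$$
with a fresh $g''$ each time. For each query, compute $\hat x=D(\tilde w,\sigma_1)$. Add to a list $\mathcal L$ all points $\hat x+\beta(\hat x-\tilde w)$ with $\beta\in n^{-1}\mathbb Z$ and $|\beta|\le5/\varepsilon$. Build a second list $\mathcal L_0$ from $w$ in the same way, with independent randomness.

**Each list contains a good point.** Write $\tilde w=x+\tilde\sigma\tilde g$, with $\tilde g$ standard Gaussian. For some $j$ we have $\sigma_1^2\le\tilde\sigma^2\le(1+1/n)\sigma_1^2$. The density of such a query is at least $e^{-1/2}$ times that of $x+\sigma_1g$. Hence
$$\|\hat x-x\|^2\le E_0^2:=d\sigma_1^2+\delta^2$$
with probability at least $1/(2n)$.

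Let $\psi(w_+)$ be the conditional probability of this event. The set $\{\psi\ge1/(4n)\}$ has probability at least $1/(4n)$. By concentration, $w_+$ lies within $C\sigma\sqrt\ell$ of it, except with probability $e^{-\ell}/10$. In that case (G1), applied to $g''$, gives $\psi(w_+)\ge e^{-C'\ell}$. With enough queries, one of them succeeds except with probability $e^{-\ell}/10$.

A union bound also gives $|\|\tilde g\|-\sqrt n|\le C\sqrt\ell$ for all queries. For small $c$, it follows that
$$E_0^2\le(1-2\varepsilon/5)\pi n\sigma^2,\qquad E_0^2\le\pi\|\tilde w-x\|^2$$
at the successful query. Let $\phi$ be the angle at $\tilde w$ between $x$ and $\hat x$, so that $\sin\phi\le E_0/\|\tilde w-x\|$. The line through $\tilde w$ and $\hat x$ meets $x+\tilde g^\perp$ at distance
$$\|\tilde w-x\|\tan\phi\le E_0/\sqrt{1-\pi}\le(1-\varepsilon/5)E_*$$
from $x$. The corresponding $\beta$ satisfies $|\beta|\le\sqrt\pi/(1-\sqrt\pi)\le4/\varepsilon$. Rounding it gives $u_*\in\mathcal L$ with
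$$\|u_*-x\|\le E,\qquad|\langle u_*-x,\tilde g\rangle|\le C\sigma.$$
Likewise, $\mathcal L_0$ contains a point within $E$ of $x$.

**Selection.** Take $L=C\sqrt\ell$ large enough for a union bound over both lists. Except with probability $e^{-\ell}/10$, all $u\in\mathcal L$ and $u_0\in\mathcal L_0$ satisfy
$$\begin{aligned}
|\langle u-x,\ g'-(a/\sigma')g\rangle|&\le L\|u-x\|,\\
|\langle u-x,\ g'-(a/\tilde\sigma)\tilde g\rangle|&\le L\|u-x\|,\\
|\langle u_0-x,\ g'\rangle|&\le L\|u_0-x\|.
\end{aligned}$$
Indeed, the three Gaussian vectors are independent of $w_+$, of the query producing $u$, and of $\mathcal L_0$, respectively.

Call $u\in\mathcal L$ *admissible* if some $u_0\in\mathcal L_0$ satisfies
$$\|u-u_0\|\le2E,\qquad|\langle u-u_0,g'\rangle|\le3LE.$$
Return the admissible point nearest to $w$, or $0$ if there is none.

The second and third inequalities show that $u_*$ is admissible. The first and third show that every admissible $u$ satisfies
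$$|\langle u-x,g\rangle|\le5L\alpha^{-1}(E+\|u-x\|).\tag{4}$$
Put $\Delta=5L\sigma/\alpha$. For the returned point, expanding $\|u-w\|^2\le\|u_*-w\|^2$ gives
$$\|u-x\|^2-2\Delta(E+\|u-x\|)\le E^2+4\Delta E.$$
Thus $\|u-x\|\le E+4\Delta\le(1-\varepsilon/8)E_*$, since $\ell\le c\pi n$. The remaining claim follows from (4). ∎

### A.2 Proof of Theorem 2

Put $\alpha=\varepsilon/100$ and define
$$\pi_i=(1-\varepsilon/2)\frac{m_i}{n_i},\qquad\gamma_i^2=\frac{1-\pi_i}{\pi_i},\qquad S=\bigoplus_i\gamma_iI,\qquad\Pi=\bigoplus_i\frac{m_i}{n_i}I.$$
Then $d_i\le(1-\varepsilon/2)\pi_in_i$ and $\varepsilon n_i/(2m_i)\le\gamma_i^2\le2n_i/m_i$.

Let $\mathcal D_v$ apply Lemma 1 in each block, with $\pi=\pi_i$ and $\sigma=v\gamma_i$. In that lemma $E_*=v\sqrt{n_i}$, so it applies whenever $v\ge C\delta$.

**Step 1: factoring the rotations.** Let $\tau\in(0,1)$ be a constant chosen below. Draw independent random complex structures $J,J'$. The matrix $V=J(I+\tau J')/\sqrt{1+\tau^2}$ is block orthogonal. By Haar invariance, $UV^{-1}$ is independent of $(J,J')$.

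Condition on $UV^{-1}$ and absorb it into $B$. This changes neither the leverages nor the block norms of $B^\dagger\eta$. After multiplying $b$ by $\sqrt{1+\tau^2}$, we may assume
$$b=BJ(x+\tau J'x)+\eta,\qquad\|(B^\dagger\eta)_i\|\le2\delta\sqrt{m_i}.\tag{5}$$

**Step 2: the inner iteration.** Fix a scale $\lambda$ and a constant $\Theta$. To a $2$-array $X$ with columns $X^{(1)},X^{(2)}$, associate $h=\tau\lambda X^{(1)}$ and the *data*
$$b_X=BJ(x+h)+\eta,\qquad q_X=x-\Theta\lambda SX^{(2)}.\tag{6}$$
The inner algorithm maps these data to two vectors $u,w$. We record its errors as the $2$-array
$$\Phi(X)=\Big(\frac{2(x-u)}\lambda,\ \frac{2S^{-1}(w-u-h)}{\tau\Theta\lambda}\Big).\tag{7}$$

**Lemma 10.** For each $\rho\in(0,\frac12]$, there are $\tau\in(0,1)$, $\Theta\ge\sqrt{2/\varepsilon}$ and $C_1$, depending only on $(s,\varepsilon,\rho)$, such that the following holds. Let $\lambda\ge C_1\delta$ and $\log n\le\ell\le\min_im_i/C_1$. There is an inner algorithm, making at most $e^{C_1\ell}$ calls and not using $J'$, with this guarantee. If $X$ is independent of $J$ and has independent blocks, each with iid centred Gaussian rows of covariance between $I/4$ and $2I$, then
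$$|\Phi(X)|\le\rho/2,\qquad\|X_i^T\Phi(X)_i\|\le C_1\sqrt{\ell n_i}\quad\text{for all }i$$
with probability at least $1-e^{-\ell}$.

*Proof.* Let $v_{j+1}=(1-\alpha)v_j$, ending at $v_N=4\tau\lambda/(\alpha\sqrt\varepsilon)$. Take the least $N\ge1$ with $v_0\ge8\Theta\lambda$. It depends only on $(\varepsilon,\tau,\Theta)$. The entries of $h_i$ have standard deviation at most $\alpha v_N\min(\gamma_i,\frac12)$. In particular, $|h|\le\alpha v_N$ except with probability $\sum_ie^{-n_i/2}$.

Start from $u_0=\mathcal D_{2\Theta\lambda}(q_X)$. Put $\zeta_{2j}=(x+h-u_j)/v_j$ and, for $0\le j<N$, define
$$\begin{aligned}
\xi_{2j+1}&=J\zeta_{2j}+\alpha\Gamma_{2j+1},\\
\zeta_{2j+1}&=S^{-1}\big[(\Pi^{-1}P-I)\xi_{2j+1}+\Pi^{-1}B^\dagger\eta/v_j\big],\\
\xi_{2j+2}&=J\zeta_{2j+1}+\alpha\Gamma_{2j+2},\\
w_j&=x+h-v_jS\xi_{2j+2},\qquad u_{j+1}=\mathcal D_{v_j}(w_j).
\end{aligned}$$
The vector $w_j$ is computable from the data, because $J^2=-I$ gives
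$$w_j=u_j-J\Pi^{-1}\big[B^\dagger(b_X-BJu_j)+\alpha v_jP\Gamma_{2j+1}\big]+\alpha v_j(J\Gamma_{2j+1}-S\Gamma_{2j+2}).$$
The output is $(u,w)=(u_N,w_{N-1})$.

Apply Theorem 9 to $(\xi_t,\zeta_t)$, with $k=1$, $T=2N$, norm bound $1-\alpha$ and confidence parameter $2\ell+2N$. Take $\omega=(X,u_0)$. By Lemma 1, $|\zeta_0|\le1/2$ with the required probability. We check (3) for a test input $\xi=\Gamma Q+\alpha\Gamma'$, whose entries have variance at most $1$.

*Odd steps.* Let $M_i$ be the $i$th block row of $S^{-1}(\Pi^{-1}P-I)$. Its diagonal block has trace zero. Since $P$ is an orthogonal projection,
$$\|M_i\|_F^2=\frac{n_i}{\gamma_i^2}\Big(\frac{n_i}{m_i}-1\Big)\le(1-\varepsilon/2)n_i,\qquad\|M_i\|\le\frac{n_i}{m_i\gamma_i}\le\sqrt{\frac{2n_i}{\varepsilon m_i}}.$$
Concentration and Hanson–Wright give
$$\|M_i\xi\|\le\sqrt{n_i}\Big(\sqrt{1-\varepsilon/2}+C\sqrt{\ell_t/m_i}\Big),\qquad|\langle\Gamma_i,M_i\xi\rangle|\le C\sqrt{\ell_tn_i}.$$
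The term containing $\eta$ is a fixed vector with block norms at most $C\delta\sqrt{n_i}/v_j$. So (3) holds once $v_j/\delta$ and $m_i/\ell_t$ are large enough.

*Even steps.* Averaged over $\omega$, the noise $h_i-v_j\gamma_i\xi_i$ has iid Gaussian entries with standard deviation in $[\alpha v_j\gamma_i,v_j\gamma_i]$. Use Lemma 1 with confidence parameter $3\ell_t$. The output has norm
$$|\zeta|\le\frac{1-\varepsilon/8}{1-\alpha}+\alpha\le1-\alpha.$$
The orthogonality bound in Lemma 1, together with (G2), gives $|\langle\Gamma_i,(x-u_{j+1})_i\rangle|\le Cv_j\sqrt{\ell_tn_i}$. The same bound holds for $\langle\Gamma_i,h_i\rangle$, by independence.

Thus (3) holds with $\Lambda=\Lambda(s,\varepsilon)$. As $N$ is bounded, we may take every $\ell_t\le C\ell$.

For the final step, put $e=x-u_N=v_N\zeta_{2N}-h$. Let $\mathcal E_{2N}$ be the event that, for all $i$,
$$|e|\le2v_N,\qquad|\xi_{2N}|\le2,\qquad\|X_i^Te_i\|\le Cv_N\sqrt{\ell n_i},\qquad\|X_i^T\xi_{2N,i}\|\le C\sqrt{\ell n_i}.$$
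For test inputs, this event has the required probability by Lemma 1 and (G2). Theorem 9 transfers it to the actual iteration.

Finally, $w-u-h=e-v_{N-1}S\xi_{2N}$. Substituting into (7) gives the claimed bound on $X_i^T\Phi(X)_i$. It also gives $|\Phi(X)|\le C(\varepsilon)(\tau+\Theta^{-1})$. Choose $\tau$ small and $\Theta$ large, then $N$, and then $C_1$. ∎

**Step 3: removing the constant $C_1$.** The constant $C_1$ depends on $\rho$, so Lemma 10 alone does not keep $\ell_t$ bounded in Theorem 9. We measure the remaining correlation and subtract it.

From the data for $X$, one can form the data for $\tilde X=X+\Gamma''$, where $\Gamma''$ is known. Run the inner algorithm on both, and write $Y^0=\Phi(X)$ and $Y^1=\Phi(\tilde X)$. By (7), the difference $Y^1-Y^0$ is computable. So is the following array, formed from the second run:
$$Z=\Big(\frac{w-u}{\tau\lambda},\ \frac{S^{-1}(u-q_{\tilde X})}{\Theta\lambda}\Big)=\tilde X+Y^1\Xi,\qquad\Xi_i=\begin{pmatrix}0&-1/(2\Theta\gamma_i)\\ \Theta\gamma_i/2&0\end{pmatrix}.$$
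Define
$$\beta_i=n_i^{-1}(\Gamma_i'')^T(Y_i^1-Y_i^0),\qquad F(X)=Y^1-Z\beta.$$

We claim that $F$ satisfies (3), with $\frac12$ in place of $\alpha$ and with confidence parameter $\ell$, for a constant $\Lambda$ *depending only on $s$*.

Let $X=\Gamma Q+\frac12\Gamma'$ be a test input. Use Lemma 10 with confidence parameter $2\ell$ for both runs. The array $\Gamma-\Gamma''Q^T$ is independent of $\tilde X$, and $\Gamma''$ is independent of $Y^0$. Hence (G2) gives
$$\|\Gamma_i^TY_i^1-n_iQ_i\beta_i\|\le C(s)\rho\sqrt{\ell n_i}.\tag{8}$$
Allowing constants to depend on $(s,\varepsilon,\rho)$, Lemma 10, (G2) and concentration also give
$$\|\beta_i\|\le C\sqrt{\ell/n_i},\qquad\|\Xi_i\beta_i\|\le C\sqrt{\ell/m_i},$$
$$\|\Gamma_i^TY_i^1\|+\|\Gamma_i^T\tilde X_i-n_iQ_i\|\le C\sqrt{\ell n_i}.$$
Now
$$\Gamma_i^TF(X)_i=(\Gamma_i^TY_i^1-n_iQ_i\beta_i)-(\Gamma_i^T\tilde X_i-n_iQ_i)\beta_i-\Gamma_i^TY_i^1\Xi_i\beta_i.$$
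When $m_i\ge C\ell$, the last two terms have total norm at most $\rho\sqrt{\ell n_i}$, and $|Z\beta|\le\rho/2$. With (8), this proves the claim.

Fix $\rho=\rho(s)\le\frac12$ with $4C_0\Lambda^2\rho^2\le1$. This fixes $\tau$, $\Theta$ and $C_1$.

**Step 4: the outer iteration.** Let $\lambda_{t+1}=\lambda_t/2$, and let $F_t$ be the map of Step 3 at scale $\lambda_t$. Consider
$$X_t=J'Y_{t-1}+\tfrac12\Gamma_t,\qquad Y_t=F_t(X_t).\tag{9}$$
We show that the data for $X_{t+1}$ can be computed.

Suppose the algorithm knows $q_{X_t}$ and vectors $u^{t-1},a_t$ such that
$$h_t:=\tau\lambda_tX_t^{(1)}=\tau J'(x-u^{t-1})+a_t.$$
By (5), it then knows $b_{X_t}=b-BJ(\tau J'u^{t-1}-a_t)$. Since $\Gamma''$ and $Z\beta$ are known, (7) shows that Step 3 provides
$$u^t=x-\lambda_{t+1}Y_t^{(1)},\qquad r_t=h_t+\tau\Theta\lambda_{t+1}SY_t^{(2)}.$$
Take $a_{t+1}=\frac12\tau\lambda_{t+1}\Gamma_{t+1}^{(1)}$. This gives the required representation of $h_{t+1}$. Using $(J')^2=-I$, we also obtain
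$$q_{X_{t+1}}=u^{t-1}-\tau^{-1}J'(r_t-a_t)-\tfrac12\Theta\lambda_{t+1}S\Gamma_{t+1}^{(2)}.$$

Put $T=\lceil\log_2(2\sqrt n)\rceil$ and $\ell=C\log(n\kappa/p)$. Apply Theorem 9 to (9), with $\omega=J$, $Y_0=0$ and $\ell_t=4C_0\ell$ for every $t$. If $\lambda_{T+1}\ge C_1\delta$, then with probability at least $1-e^{-\ell}$ we have $|Y_T|\le\rho$, and so
$$|x-u^T|\le2^{-T}\lambda_1,\qquad\|x-u^T\|\le\lambda_1/2.\tag{10}$$

**Step 5: starting and restarting.** Suppose we know $u^0$ with $\|x-u^0\|\le\lambda_1$. It may depend on $(J,J')$. Start Step 4 with
$$a_1=\tfrac12\tau\lambda_1\Gamma_1^{(1)},\qquad q_{X_1}=u^0-\tfrac12\Theta\lambda_1S\Gamma_1^{(2)}.$$
This corresponds to $X_1=\zeta+\frac12\Gamma_1$, where
$$\zeta=\lambda_1^{-1}\big(J'(x-u^0),\ \Theta^{-1}S^{-1}(x-u^0)\big),\qquad\|\zeta\|_F^2\le2.$$
The array $Y_T$ depends on $u^0$ only through $X_1$.

Let $f(J,J')$ be the conditional probability that (10) fails when $\zeta=0$. Step 4 gives $\mathbb Ef\le e^{-\ell}$. By (G1), the conditional failure probability from the actual start is at most $e^4\sqrt f$. Its expectation is at most $e^{4-\ell/2}$.

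Begin with $u^0=0$ and $\lambda_1=2^{T+j}C_1\delta$, where $j\ge0$ is least with $\lambda_1\ge R$. Repeat, halving $\lambda_1$ each time, until the run with $j=0$ ends. There are $O(\kappa)$ runs, so all succeed with probability at least $1-p$. The last gives $|\hat x-x|\le C_1\delta$.

The number of calls is at most $C\kappa Te^{C\ell}\le(n\kappa/p)^C$. All scales $\lambda_t$ lie in one dyadic sequence of length $O(\kappa+\log n)$. Each uses a bounded number of noise levels. ∎

### A.3 Proofs of Corollaries 3–5

*Proof of Corollary 3.* Restrict to the range of $B$, and put
$$f(t)=\log\det\sum_ie^{t_i}B_iB_i^T.$$
Then $\partial_if$ is the leverage of source $i$ for the weights $w_i=e^{t_i/2}$. By Cauchy–Binet, $f(t)=\log\sum_ac_ae^{\langle a,t\rangle}$ with $c_a>0$. Here $a$ ranges over the vectors counting how many columns of each $B_i$ occur in a column basis of $B$.

The gradient of such a function fills the relative interior of the convex hull of these vectors. By Edmonds' greedy theorem [26], this hull is the base polytope of the rank function $\mathcal I\mapsto\operatorname{rank}[B_i]_{i\in\mathcal I}$. Every nonnegative vector satisfying the rank inequalities is dominated by a point of that polytope. Apply this to $d/(1-2\varepsilon)$, and approximate the dominating point by gradients.

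For the converse, the mixing map has a nontrivial kernel on the product of the subspaces indexed by $\mathcal I$. ∎

*Proof of Corollary 4.* For (a), take $B_i=w_iA$ with $w_i^2=d_i/m+\varepsilon/s$. Then
$$m_i=\frac{mw_i^2}{\sum_jw_j^2}\ge d_i+\frac{\varepsilon m}s,\qquad(B^\dagger A\eta)_i=\frac{w_i}{\sum_jw_j^2}A^\dagger A\eta.$$
Apply Theorem 2 to the signals $x_i/w_i$, with $\varepsilon/s$ and $C\delta/\sqrt n$ in place of $\varepsilon$ and $\delta$.

For (b), pad $x^*$ with zeros and $A$ with fresh Gaussian columns, so that $n\ge16m$ is even. Draw Haar matrices $U_1,U_2$. The pair $A'=U_2AU_1^T$, $\eta'=U_2\eta$ is independent of $(U_1,U_2)$, and
$$U_2b=\frac{wA'}{\sqrt n}\,U_1\frac{\sqrt n\,x^*}w+U_2\sqrt m\,y^*+\eta'.$$
Except with probability $3e^{-m/2}$, the singular values $\theta_j$ of $A'/\sqrt n$ lie in $[\frac12,2]$ and $\|\eta'\|\le2\delta\sqrt m$. Condition on such $A'$ and $\eta'$.

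The leverages are $m_1=\sum_jw^2\theta_j^2/(1+w^2\theta_j^2)$ and $m_2=m-m_1$. Bisection finds $w\in[c,C]$ with $m_i\ge d_i+\varepsilon m/3$ for both $i$. Also $\|B^\dagger\|\le1$. Apply Theorem 2 with $\varepsilon/3$, $C\delta$ and $p/2$. ∎

*Proof of Corollary 5.* Take a $\delta$-net $\mathcal N$ of $G(B^k(r))$ with $\log|\mathcal N|\le k\log(1+2L_Gr/\delta)$. Let $x_0$ be the point of $\mathcal N$ nearest to $z=x^*+\sigma g$, and put
$$M=\max_{a\in\mathcal N}\frac{|\langle g,a-x^*\rangle|}{\|a-x^*\|},$$
with $0/0=0$. Comparing $x_0$ with a net point within $\delta$ of $x^*$ gives $\|x_0-x^*\|\le\delta+2\sigma M$. A union bound gives $\mathbb E\big(M-\sqrt{2\log(2|\mathcal N|)}\big)_+^2\le2$.

Since $x_0$ is a function of $z$, we have $\|\mathbb E[x^*\mid z]-x_0\|\le\mathbb E[\|x^*-x_0\|\mid z]$. Consequently,
$$\|D(z,\sigma)-x^*\|\le2\delta+4\sigma\sqrt{2\log(2|\mathcal N|)}+\sigma M',\qquad\mathbb EM'^2\le C.$$

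The algorithm uses $q\le C\log(m+n+R/\delta)$ noise levels, which are independent of the signals. Apply Markov's inequality first in $x^*$ and then in $g$. With probability at least $1-p/4$ over $x^*$, we have $\mathbb P_g\{M'^2\le Cq/p\}\ge\frac12$ at all these levels. At these levels, $D$ is therefore a $(d_1,3\delta)$-denoiser with $d_1=C(\log(2|\mathcal N|)+q/p)$.

Argue likewise for $y^*$, and apply Corollary 4(b) with $\varepsilon=\frac14$ and $p/2$. ∎

### A.4 Proof of Proposition 6

Choose $x$ uniformly on the sphere. Independently, choose uniform subspaces $E_1,\dots,E_m$ of dimension $n/2$, and put $\Sigma_j=2P_{E_j}-I$. Let row $a_j$ have law
$$\tfrac12\mathcal N(0,2P_{E_j})+\tfrac12\mathcal N(0,2P_{E_j^\perp}).$$
Given the subspaces, the rows are independent, centred and isotropic. They satisfy $\mathbb P\{|\langle a_j,e\rangle|\ge t\}\le2e^{-t^2/4}$ for unit $e$, so they are $2$-subgaussian in the sense of [1].

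Put $\gamma=m^{-2}$. Define $D(q,\sigma)=x$ if
$$|q^T\Sigma_jq|\le\gamma\|q\|^2\ \text{ for all }j\qquad\text{and}\qquad\langle q,x\rangle>\sqrt{d/(3n)}\,\|q\|.\tag{11}$$
Otherwise set $D(q,\sigma)=0$.

**$D$ is a denoiser.** Since $\gamma^2n\ge Cm$, with probability at least $0.99$ we have $|x^T\Sigma_jx|\le\gamma/4$ for all $j$. Assume this. If $\sigma^2\ge1/d$, either output is accurate enough.

Suppose $\sigma^2<1/d$. With probability at least $1/4$,
$$\langle g,x\rangle\ge0,\qquad\tfrac n2\le\|g\|^2\le2n,\qquad|g^T\Sigma_jx|\le\tfrac{\gamma\sqrt n}8,\qquad|g^T\Sigma_jg|\le\tfrac{\gamma n}4$$
for all $j$. Then $q=x+\sigma g$ satisfies
$$|q^T\Sigma_jq|\le\tfrac{3\gamma}8(1+\sigma^2n)\le\gamma\|q\|^2,\qquad\frac{\langle q,x\rangle^2}{\|q\|^2}\ge\frac d{d+2n}.$$
Hence $D(q,\sigma)=x$.

**The algorithm sees only zeros.** Run it with every answer replaced by $0$. Its queries then depend only on $(A,Ax)$ and its coins. Since (11) is scale invariant, take them to be unit vectors.

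Put $\bar a_j=a_j/\|a_j\|$. Given $A$, and up to a sign, $\Sigma_j$ fixes $\bar a_j$ and acts on $\bar a_j^\perp$ as a uniformly rotated reflection of trace $-1$. Concentration on the sphere gives
$$|q^T\Sigma_jq|\ge\langle q,\bar a_j\rangle^2-\gamma,$$
except with probability $e^{-m}$ for each query and row.

Let $P_A$ be the projection onto the row space of $A$. With probability at least $0.99$, the Gram matrix of the $\bar a_j$ is at least $I/2$, and $\|P_Ax\|^2\le2m/n$. A query passing the first test in (11) therefore has $\|P_Aq\|^2\le4/m$, and so $\langle q,P_Ax\rangle\le\sqrt{8/n}$.

Given $(A,Ax)$, the vector $x-P_Ax$ has uniform direction in $\ker A$. Thus $\langle q,x-P_Ax\rangle\le\sqrt{d/(12n)}$, except with probability $e^{-c'd}$. For $d\ge C$, the second test in (11) then fails.

By a union bound, with probability at least $0.9$ the true answers are all zero, and the two runs coincide. The output of the modified run depends only on $(A,Ax)$ and the coins. It is within $1/2$ of $x$ with probability at most $0.01$. Averaging over $x$ and the subspaces yields the required instance. ∎

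## B Proofs for §4

### B.1 Proof of Lemma 7

Treat the queries in the order they are made, and omit the block index. For the $j$th query in a block, let $u_j$ be its normalized component orthogonal to $u_1,v_1,\dots,u_{j-1},v_{j-1}$. If that component vanishes, choose such a unit vector by a fixed rule. Put $v_j=Ju_j$.

The unit vector $v_j$ is orthogonal to $u_1,v_1,\dots,v_{j-1},u_j$. Its conditional law is invariant under rotations fixing these vectors, so it is uniform on the remaining sphere. Using independent variables $\chi_j\sim\chi_{n-2j+1}$ and $\xi_{lj},\xi'_{lj}\sim\mathcal N(0,1)$, define the $j$th column of $W$ as
$$\chi_jv_j+\sum_{l\le j}\xi_{lj}u_l+\sum_{l<j}\xi'_{lj}v_l.$$
Given $\omega$ and the past in all blocks, this column is standard Gaussian. Hence $W$ is standard Gaussian and independent of $\omega$. Projecting and normalizing the column recovers $v_j$, which proves the last assertion of the lemma.

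Let $\mathsf U$ and $\mathsf V$ have columns $u_j$ and $v_j$. With the stated probability,
$$\|W-\sqrt n\,\mathsf V\|\le\max_j|\chi_j-\sqrt n|+\|(\xi_{lj})\|+\|(\xi'_{lj})\|\le CK.$$
Every query $y$ lies in the span of $\mathsf U$ and $\mathsf V$, so
$$Jy=\mathsf V\mathsf U^Ty-\mathsf U\mathsf V^Ty.$$
Replacing $\sqrt n\,\mathsf V$ by $W$ in both terms gives the claim. ∎

### B.2 Proof of Lemma 8

Let $f$ be the Frobenius distance to $\mathcal A$. Concentration gives $\mathbb Ef(\Gamma)\le C$.

Suppose two standard Gaussian arrays $Z,Z'$ have cross-covariance $\varrho I$. Their sum and difference are independent. Given the sum, $f(Z)-f(Z')$ is an odd, $\sqrt{2(1-\varrho)}$-Lipschitz function of a standard Gaussian array. Hence
$$\|f(Z)-f(Z')\|_{\psi_2}\le C\sqrt{1-\varrho}.\tag{12}$$

For distinct frames $O,\tilde O$, put $t=\min\{1,\max_i\|O_i-\tilde O_i\|\}$. Append $2k$ independent Gaussian columns to each $W_i$, and pad $O,\tilde O$ with zeros. In each block define
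$$O'=\begin{pmatrix}\sqrt{1-t}\,O\\ \sqrt t\,I\\0\end{pmatrix},\qquad O''=\begin{pmatrix}\sqrt{1-t}\,\tilde O\\ M\\ (tI-M^TM)^{1/2}\end{pmatrix},\qquad M=\frac{1-t}{\sqrt t}(I-O^T\tilde O).$$
Since $\|M\|\le\sqrt t$, both matrices are well defined and have orthonormal columns. Moreover,
$$O^TO'=(O'')^T\tilde O=\sqrt{1-t}\,I,\qquad(O')^TO''=(1-t)I.$$
Three applications of (12) give $\|f(WO)-f(W\tilde O)\|_{\psi_2}\le C\sqrt t$.

In the metric $\sqrt t$, the frames have covering numbers at most $(C/r^2)^{3sN}$ at radius $r\le1$. Dudley's inequality gives $\mathbb E\sup_Of(WO)\le C\sqrt N$. The supremum is a $1$-Lipschitz function of $W$, so concentration completes the proof. ∎

### B.3 Proof of Theorem 9

Put $N=2T+3$ and $K_t=c\alpha\sqrt{\ell_t}$. We choose $c$ small first, and then $C_0$ large.

Apply Lemma 7 with $K=K_1$, adding dummy queries as needed. The array $W$ is independent of $\omega$, of all the $\Gamma_t$, and of the internal randomness of the maps. Outside an event of probability $e^{-\ell}/2$, the conclusion of Lemma 7 holds and
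$$\|W_i\|\le3\sqrt{n_i},\qquad\|W_i^TY_{0,i}\|\le K_1\|Y_{0,i}\|.$$

**Good sets.** Take an $n^{-1/2}$-net of the allowed tuples $Q$. It has at most $n^C$ points. Fix $t$ and a net point $Q$. For a $k$-array $\Gamma$ and a $1$-array $g$, let $\varphi(\omega,\Gamma,g)$ be the conditional probability that the test output violates (3) or violates
$$\|g_i^TY_i\|\le4\rho\sqrt{\ell_tn_i}\quad\text{for all }i.\tag{13}$$
If $g$ is an independent standard Gaussian array, then $\mathbb E\varphi\le2e^{-\ell_t}$. By Markov's inequality, except with probability $4e^{-\ell_t/2}$ over $\omega$, the set
$$\mathcal A_{t,Q}=\{(\Gamma,g):\varphi(\omega,\Gamma,g)\le e^{-\ell_t/2}\}$$
has Gaussian measure at least $1/2$.

Apply Lemma 8 to each such set, with $K=K_t$. Taking a union bound over $t$ and $Q$, all these statements hold except with probability $e^{-\ell}/4$. They depend only on $(\omega,W)$.

**Induction.** Assume
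$$|Y_{t-1}|\le\rho,\qquad\|W_i^TY_{t-1,i}\|\le K_t\sqrt{n_i}.\tag{14}$$
This holds for $t=1$ when $|Y_0|\le\rho$.

Factor $\mathsf U_i^TY_{t-1,i}/\sqrt{n_i}=O_iQ_i$, where $O_i$ has $k$ orthonormal columns and $\|Q_i\|\le1-\alpha$. Round $Q$ to the net. Lemma 7, (14) and the bound on $\|W_i\|$ give
$$\|JY_{t-1}-WOQ\|_F\le CK_t.\tag{15}$$

Condition on $\omega$, on $W$, and on the randomness of the earlier steps. This determines $JY_{t-1}$, $O$, $Q$ and whether (15) holds. It leaves $\Gamma_t$ and the internal randomness of $F_t$ fresh.

For each $i$, take a $\frac12$-net of the unit vectors in $\mathbb R^N$ orthogonal to the columns of $O_i$. There are at most $5^{sN}$ tuples $o=(o_i)$ of net points. For each tuple, some $(\Gamma,g)\in\mathcal A_{t,Q}$ lies within $CK_t$ of $(WO,Wo)$. By (15),
$$X_t=\Gamma Q+\alpha\Gamma_t+\zeta$$
for a fixed $\zeta$ with $\|\zeta\|_F\le CK_t$. By (G1), the actual pair $(X_t,Y_t)$ satisfies (3) and (13), for this $(\Gamma,g)$, except with probability
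$$\exp(CK_t^2/\alpha^2-\ell_t/4)\le e^{-\ell_t/8}.$$

Take a union bound over the tuples $o$. We obtain $|Y_t|\le\rho$ and $(\omega,X_t,Y_t)\in\mathcal E_t$, together with
$$\|(W_iO_i)^TY_{t,i}\|+\max_{o_i}\|(W_io_i)^TY_{t,i}\|\le C(\Lambda\sqrt{\ell_t}+K_t)\rho\sqrt{n_i}.$$
The maximum over the net controls the supremum over the sphere within a factor of $2$. Therefore
$$\|W_i^TY_{t,i}\|\le C\Lambda\rho\sqrt{\ell_tn_i}\le K_{t+1}\sqrt{n_i},$$
by the assumed growth of $\ell_t$. This is (14) at the next step.

The induction fails with total probability at most $T5^{sN}e^{-\ell_1/8}\le e^{-\ell}/4$. Adding the three failure probabilities completes the proof. ∎
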